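# Random control restores the limit cycle of the block-iterative interior point method for least squares with balanced blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's interior point algorithm (IPA) reconstructs an image by solving, at each step, a gradient equation

$$\nabla F(x^{k+1})=\nabla F(x^k)-t_n\nabla h^n(x^k),$$

in which $F$ enforces the constraints and $h^n$ measures the misfit to one block of the data. For inconsistent data the iterates have been observed to approach a limit cycle. We study this observation for least-squares misfits and separable super-coercive Legendre functions $F$. No restriction is placed on the data, and the minimizers need be neither unique nor interior.

Suppose that the normal matrices of the blocks are proportional to that of the whole system to within a factor $\varrho$, and that each $F-t_nh^n$ is convex. If $\varrho<2$ and the blocks are drawn independently at random, with probabilities proportional to $1/t_n$, then the iterates approach, in probability, a stationary sequence determined by the blocks used in the past. This is the random form of a limit cycle. Its mean is an exact constrained minimizer, and one of its pixels lies on a bound only if every minimizer has that pixel on that bound. The same conclusions hold for arbitrary blocks after an explicit reduction of the steps that does not depend on the data.

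Cyclic control behaves differently. A limit cycle exists if $\varrho-1$ is smaller than a constant depending on the normal matrix, but for every $\varrho>1$ there is a three-pixel problem whose iterates, for a set of initial images of positive measure, approach no limit cycle.

## 1. Introduction

In image reconstruction we estimate a vector $x\in R^J$ from measurements $b\approx Ax$ and from prior constraints, such as bounds on the pixels. Large data sets are processed one block at a time. Let the $I$ by $J$ matrix $A$ and the vector $b$ be split into row blocks $A_n$ and $b_n$, $n=1,\dots,N$, and put

$$h^n(x)=\tfrac12\|A_nx-b_n\|^2,\qquad h=\sum_n h^n,\qquad M_n=A_n^TA_n,\qquad M=A^TA. \tag{1.1}$$

Byrne [4] imposes the constraints through a convex function $F$. Throughout, $F$ is a super-coercive Legendre function and $C=\operatorname{int}\operatorname{dom}F$. Thus $\nabla F$ is a homeomorphism of $C$ onto $R^J$, and its inverse $\tau=\nabla F^*$ is strictly monotone [3]. We call $F$ *separable* if $F(x)=\sum_j\varphi_j(x_j)$. In that case each $\varphi_j'$ maps an open interval $C_j$ increasingly onto $R$. The functions used in the examples of [4] are all separable. They are $\frac12\|x\|^2$, the negative entropy, and

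$$F_{\alpha\beta}(x)=\sum_j (x_j-\alpha_j)\log(x_j-\alpha_j)+(\beta_j-x_j)\log(\beta_j-x_j). \tag{1.2}$$

**Algorithm 1.1 (The IPA).** *Given $x^0\in C$, steps $t_1,\dots,t_N>0$ and a control sequence $n_0,n_1,\dots$, define $x^{k+1}$ by*

$$\nabla F(x^{k+1})=\nabla F(x^k)-t_{n_k}\nabla h^{n_k}(x^k). \tag{1.3}$$

The steps are *admissible* if each $F-t_nh^n$ is convex. The control is *cyclic* if $n_k=k\ (\mathrm{mod}\ N)+1$.

For $N>1$ the convergence theory of [4] requires the $h^n$ to have a common minimizer, which noisy data rarely allow. Byrne reports that otherwise each subsequence $\{x^{mN+n}\}$ is seen to converge as $m\to\infty$, the limits forming a *limit cycle* (LC). He notes that this had been proved only for the algebraic reconstruction technique (ART), where $F$ is quadratic. We ask when there is an LC for all data.

An LC expresses the fact that the current image is eventually determined by the blocks used before it. In this form the notion applies to other controls. We say that the control is *random* if the $n_k$ are independent and

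$$\mathbb P(n_k=n)=\gamma/t_n,\qquad \gamma=\Big(\sum_n t_n^{-1}\Big)^{-1}. \tag{1.4}$$

Other probabilities amount to a reweighting of the blocks in $h$. We extend the independent sequence $\{n_k\}$ to negative $k$.

**Definition 1.1.** The IPA has the *random LC* $X$ if $X$ is a measurable map from $\{1,\dots,N\}^{\mathbb N}$ to $\overline C$ and

$$x^k-X^k\to0\ \text{ in probability},\qquad\text{where } X^k=X(n_{k-1},n_{k-2},\dots). \tag{1.5}$$

Evaluated along a cyclic control, such a map would give a sequence of period $N$. For random control the sequence $\{X^k\}$ is stationary, so (1.5) implies that $x^k$ converges in distribution.

Our results involve a spectral version of the subset balance familiar from ordered-subset methods [13]. We write $\preceq$ for the semidefinite order. The blocks are *balanced within the factor $\varrho$* if there are $\mu_n>0$ with

$$\mu_nM\preceq M_n\preceq\varrho\,\mu_nM,\qquad n=1,\dots,N. \tag{1.6}$$

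For the misfits (1.1), separable $F$ and admissible steps, we prove the following.

* With random control and $\varrho<2$ there is a random LC for every $b$ and $x^0$. Its mean minimizes $h$ over $\overline C$ (theorem 5.1). Balance can be replaced by a condition on the steps that does not involve $b$.
* With cyclic control there is an LC for every $b$ and $x^0$ if $\varrho\le1+\epsilon(M)$ (theorem 6.1).
* No absolute constant can replace $\epsilon(M)$, even for $F=F_{\alpha\beta}$ and three pixels (theorem 2.1).

The first two statements allow the largest admissible steps, which are the ones recommended in [4] for acceleration.

The LC of ART and of its block versions is treated in [8, 22], and its behaviour under strong underrelaxation in [5]. Those proofs use the linearity of the iteration. Limit cycles are also known in special cases of iterative proportional fitting [1, 10]. For random control there are bounds on the expected error, both for ART [17] and for its Bregman versions [15, 20]. Such bounds do not show that a limit exists. Convergence in distribution with constant steps is known for the Euclidean stochastic gradient method with a strongly convex objective [7].

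The closest work is that of Flammarion and Bach [9]. They treat constant-step stochastic dual averaging for least squares, in Bregman geometries and with constraints, and prove that the expected objective at the *averaged* iterate converges to the minimum at the rate $O(1/k)$. We take two ideas from them: measuring dual vectors in the norm defined by the inverse normal matrix, and comparing the random recursion with a deterministic one. Our subject is the limit of the iterates themselves. The main difficulty arises when constraints are active, for then $\nabla F(x^k)$ escapes to infinity and has no limiting distribution.

## 2. Two examples

The first example shows what kind of convergence random control can give. The second shows how cyclic control can fail.

### 2.1. One pixel with random control

Let $J=1$, $h^1(x)=\frac12(x-1)^2$, $h^2(x)=\frac12(x+1)^2$ and $t_1=t_2=t\le1$. The minimizer of $h$ on $[0,1]$ is $0$. Suppose that we take ordinary gradient steps and clip the result to $[0,1]$. Every use of the first block gives $x^{k+1}\ge t$, so $\mathbb Ex^{k+1}\ge t/2$ for all $k$. For the IPA with $F=F_{01}$, on the other hand, theorem 5.1 will give $x^k\to0$ in probability.

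This convergence is not almost sure. With $u^k=F'(x^k)$ we have $u^{k+1}=u^k-t\tau(u^k)\pm t$ and $0<\tau(u)<e^u$. If $R$ is large and $u^k=u\le-R$, the conditional mean of $\log|u^{k+1}|$ is

$$\tfrac12\log\big((|u|+t\tau(u))^2-t^2\big)\le\log|u|.$$

So $\log|u^k|$, started in $(-\infty,-R]$ and stopped on leaving that interval, is a non-negative supermartingale and cannot tend to infinity. The event $x^k\to0$ therefore has probability zero.

### 2.2. Three pixels with cyclic control

**Theorem 2.1.** *Let $\varrho>1$, $J=N=3$ and $F=F_{\alpha\beta}$ with $\alpha_j=-1$, $\beta_j=1$. There are blocks $A_1,A_2,A_3$, balanced within the factor $\varrho$, with the following property. For every sufficiently small common step $t$ there are data $b$ and a nonempty open subset of $C$ such that, for almost every $x^0$ in that subset, the subsequence $\{x^{3m}\}$ of the cyclic IPA does not converge.*

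Small steps are admissible, and a translation of $x$ makes the bounds non-negative while changing only $b$. The data will be chosen so that each block finds two of the pixels close to a bound. The resulting dynamics resemble the cyclic competition model of May and Leonard [16].

**Proof.** Here $\tau(u)_j=\tanh(u_j/2)$. Let $\mathbf 1=(1,1,1)^T$, let $e^n$ be the $n$th unit vector, and let $(Yx)_j=x_{j+1}-x_{j-1}$, with indices taken modulo $3$. For $0\le\eta\le\mu<1/25$, with $\mu>0$, put

$$Q_\eta=\mathbf 1\mathbf 1^T+\mu Y-\eta\,\mathrm{Id},\qquad M_0=\mathbf 1\mathbf 1^T+\mu\,\mathrm{Id}.$$

The eigenvalues of $Q_\eta$ are $3-\eta$ and $-\eta\pm i\sqrt3\mu$. With $d^n=(Q_\eta-M_0)e^n$, define

$$M_n=M_0+d^n\mathbf 1^T+\mathbf 1(d^n)^T-d^n_n\mathbf 1\mathbf 1^T.$$

Then $M_n$ is symmetric and $M_ne^n=Q_\eta e^n$. Since $\|d^n\|\le3\mu$ and $|d_n^n|\le2\mu$,

$$|\langle(M_n-M_0)x,x\rangle|\le6\mu\|x\|\,|\langle\mathbf 1,x\rangle|+2\mu\langle\mathbf 1,x\rangle^2\le5\sqrt\mu\,\langle M_0x,x\rangle .$$

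Hence $M_n$ is positive definite, and the blocks $A_n=M_n^{1/2}$ are balanced within the factor $(1+5\sqrt\mu)^2/(1-5\sqrt\mu)^2$. Fix $\mu$ so that this is at most $\varrho$.

We first show that $0$ is globally asymptotically stable for $\dot v=-Q_0\tau(v)$. Write $x=\tau(v)$. The coercive function $W(v)=2\sum_j\log\cosh(v_j/2)$ has derivative $-\langle\mathbf 1,x\rangle^2$ along solutions. On a solution with $\langle\mathbf 1,x\rangle\equiv0$ we have

$$0=\sum_j\dot x_j=-\frac\mu2\sum_j(1-x_j^2)(x_{j+1}-x_{j-1})=-\frac\mu2(x_1-x_2)(x_2-x_3)(x_3-x_1).$$

So $x$ stays in the union of three lines through the origin. Only finitely many points of these lines correspond to a given value of $W$. The solution is therefore constant, and it is zero because $Q_0$ is invertible. LaSalle's principle now gives the assertion.

By the converse Lyapunov theorem [14] there is a smooth, coercive, positive definite function $\Lambda$ with $\langle\nabla\Lambda(v),Q_0\tau(v)\rangle>0$ for $v\neq0$. Let $K=\{\Lambda\le1\}$. There is $\delta>0$ such that every map $v\mapsto v+tf(v)$ with $0<t\le\delta$ and $\sup_K\|f+Q_0\tau\|\le\delta$ sends $K$ into itself. Indeed, for small $\delta$ such a map decreases $\Lambda$ on $\{\frac12\le\Lambda\le1\}$, and its step is too short to leave $K$ from $\{\Lambda\le\frac12\}$. Fix $\eta>0$ with $\eta\le\min(\mu,\delta/4)$.

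For $R>0$ put $\pi^n=R(\mathbf 1-e^n)$, and choose $b_n$ so that

$$A_n^Tb_n=M_n\tau(\pi^n)+(\pi^{n+1}-\pi^n)/t .$$

In the variables $v^k=\nabla F(x^k)-\pi^{n_k}$ the IPA becomes

$$v^{k+1}=v^k-tM_n\big(\tau(v^k+\pi^n)-\tau(\pi^n)\big),\qquad n=n_k.$$

As $R\to\infty$, the function $\tau(v+\pi^n)-\tau(\pi^n)$ converges to $\tau(v)_ne^n$, together with its derivatives, uniformly on compact sets. One cycle is therefore a map $\Sigma(v)=v+tf_{R,t}(v)$, with $f_{R,t}(0)=0$ and

$$f_{R,t}\to-\sum_n\tau(\cdot)_nM_ne^n=-Q_\eta\tau\quad\text{in }C^1(K),\qquad\text{as }R\to\infty,\ t\to0 .$$

The only zero of $-Q_\eta\tau$ is the origin. Its Jacobian there is $-Q_\eta/2$, which has one negative eigenvalue and two with positive real part. For large $R$ and small $t$, it follows that $\Sigma$ maps $K$ into itself, is a local diffeomorphism on $K$, and has $0$ as its only fixed point in $K$. This fixed point is hyperbolic, with a one-dimensional local stable manifold.

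If $v^0\in K$ and $\{x^{3m}\}$ converges, then $\{v^{3m}\}$ converges to a fixed point of $\Sigma$ in $K$, and so to $0$. Some $v^{3m}$ then lies on the local stable manifold. The preimages of that manifold under the iterates of $\Sigma$ have measure zero. □

## 3. A condition on the steps

In sections 3–5 the control is random. We write $u^k=\nabla F(x^k)$, so that

$$u^{k+1}=T_{n_k}u^k,\qquad T_nu=u-t_n\nabla h^n(\tau(u)).$$

All the $u^k$ lie in the affine space $\mathcal L=u^0+S$, where $S$ is the range of $A^T$. On $S$ we use the inner product $\langle s,s'\rangle_*=\langle s,M^+s'\rangle$, with $M^+$ the pseudo-inverse. For $s\in S$ and $d\in R^J$,

$$\langle s,Md\rangle_*=\langle s,d\rangle,\qquad\|Md\|_*=\|Ad\|,\qquad\|s\|_*=\sup_{\|Ad\|\le1}\langle s,d\rangle. \tag{3.1}$$

Let $\lambda_n\in[0,1]$ be the least number with $M_n\preceq\lambda_nM$. The last formula in (3.1) gives

$$\|A_n^Tr\|_*^2\le\lambda_n\|r\|^2. \tag{3.2}$$

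**Condition (S).** *There is $\theta\in(0,2)$ such that, for all $x,x'\in C$,*

$$\sum_nt_n\|M_n(x-x')\|_*^2\le\theta\,\langle\nabla F(x)-\nabla F(x'),x-x'\rangle. \tag{3.3}$$

The data do not appear in this condition. The number $2$ cannot be increased: for $N=J=1$, $A=1$ and $F(x)=x^2/2$, inequality (3.3) holds with $\theta=t_1$, and the iterates oscillate when $t_1=2$.

**Proposition 3.1.** *Condition (S) holds in each of the following cases.*

(a) *The steps are admissible and the blocks are balanced within a factor $\varrho<2$.*

(b) *Each $\omega F-t_nh^n$ is convex, where $\omega>0$ and $\omega\sum_n\lambda_n<2$.*

(c) *The function $F-(\max_nt_n)h$ is convex.*

**Proof.** Let $d=x-x'$. By (3.2), the left side of (3.3) is at most $\sum_n\lambda_nt_n\|A_nd\|^2$. In case (b), monotonicity of the gradient of $\omega F-t_nh^n$ gives $t_n\|A_nd\|^2\le\omega\langle\nabla F(x)-\nabla F(x'),d\rangle$, and (3.3) follows. In case (a), summing (1.6) gives $\sum_n\lambda_n\le\varrho$, so (b) applies with $\omega=1$. In case (c) we use $\lambda_n\le1$ and obtain $\theta=1$. □

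Put $\kappa=1-\theta/2$ and

$$\Gamma(u,q)=\langle u-q,\tau(u)-\tau(q)\rangle .$$

This is the symmetrized Bregman distance between $\tau(u)$ and $\tau(q)$. It is continuous, and positive for $u\ne q$. In the next lemma the expectation is over a single index $n$ with distribution (1.4).

**Lemma 3.1.** *Assume (S). For $u,q\in\mathcal L$ and $e\in S$,*

$$\gamma\|A(\tau(u)-\tau(q))\|^2\le\theta\,\Gamma(u,q), \tag{3.4}$$

$$\mathbb E\|T_nu-T_nq\|_*^2\le\|u-q\|_*^2-2\gamma\kappa\,\Gamma(u,q), \tag{3.5}$$

*and*

$$\begin{aligned}\mathbb E\|T_nu-(q-\gamma e)\|_*^2\le{}&\|u-q\|_*^2-\gamma\kappa\,\Gamma(u,q)+2\gamma\|u-q\|_*\|\nabla h(\tau(q))-e\|_*\\&+\frac2\kappa\,\mathbb E\|t_n\nabla h^n(\tau(q))-\gamma e\|_*^2.\end{aligned} \tag{3.6}$$

**Proof.** Let $z=u-q$, $d=\tau(u)-\tau(q)$ and $\xi=t_nM_nd$. Then $\mathbb E\xi=\gamma Md$. From (3.1) and (3.3),

$$\mathbb E\langle z,\xi\rangle_*=\gamma\,\Gamma(u,q),\qquad\mathbb E\|\xi\|_*^2\le\gamma\theta\,\Gamma(u,q).$$

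Jensen's inequality gives (3.4). Since $T_nu-T_nq=z-\xi$, expanding the square gives (3.5).

With $\zeta=t_n\nabla h^n(\tau(q))-\gamma e$ we have $T_nu-q+\gamma e=z-\xi-\zeta$ and $\mathbb E\zeta=\gamma(\nabla h(\tau(q))-e)$. We expand the square again and use

$$\|\xi+\zeta\|_*^2\le\frac{2+\theta}{2\theta}\|\xi\|_*^2+\frac{2+\theta}{2-\theta}\|\zeta\|_*^2$$

to obtain (3.6). □

We shall also use the following observation:

$$\text{for every }x\in C\text{ there is }u\in\mathcal L\text{ with }A\tau(u)=Ax. \tag{3.7}$$

Indeed, $F^*(u)-\langle x,u\rangle$ is coercive because $x\in C$, and at its minimizer over $\mathcal L$ the vector $\tau(u)-x$ is orthogonal to $S$. The point $\tau(u)$ is the Bregman projection of $x^0$ onto $\{x':Ax'=Ax\}$.

## 4. Random control: the case of general $F$

Separability is not needed in this section. We first show that the expected fit to the data converges to the best one allowed by the constraints, with no averaging over $k$. The proof adapts the displacement argument for nonexpansive maps [2, 18] to mean squares.

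**Theorem 4.1.** *Assume (S), and let $\hat y$ be the point of $\overline{A(C)}$ nearest to $b$. Then $A\,\mathbb Ex^k\to\hat y$.*

**Proof.** Let $g=A^T(\hat y-b)$ and $a_m=(\mathbb E\|u^m-u^0\|_*^2)^{1/2}$. We begin by proving

$$\limsup_{m\to\infty}a_m/m\le\gamma\|g\|_*. \tag{4.1}$$

The mean map $\overline Tu=u-\gamma\nabla h(\tau(u))$ is nonexpansive on $\mathcal L$, by (3.5) and Jensen's inequality. Put $q^k=\overline T^ku^0$. For every $u\in\mathcal L$,

$$\|q^m-u^0\|_*\le2\|u-u^0\|_*+m\gamma\|\nabla h(\tau(u))\|_* .$$

By (3.7) we can make $\nabla h(\tau(u))$ as close to $g$ as we wish. Hence $\limsup\|q^m-u^0\|_*/m\le\gamma\|g\|_*$.

The norms $\|q^{k+1}-q^k\|_*$ do not increase. So $\{A\tau(q^k)\}$ is bounded, and with it each sequence $\{\nabla h^n(\tau(q^k))\}$. Applying (3.6) with $q=q^k$ and $e=\nabla h(\tau(q^k))$ gives $\mathbb E\|u^m-q^m\|_*^2=O(m)$. This proves (4.1).

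Now start a second run from a random point that has the distribution of $u^m$ and is independent of $n_0,n_1,\dots$, and drive it with these same controls. After $k$ steps it has the distribution of $u^{k+m}$. By (3.5),

$$\|\mathbb Eu^{k+m}-\mathbb Eu^k\|_*\le a_m\qquad\text{for all }k. \tag{4.2}$$

Put $y^k=A\,\mathbb Ex^k$ and $g^k=A^T(y^k-b)$. Taking $m=1$ in this coupling, summing (3.5) over $k$ and using (3.4), we find that $\sum_k\|y^{k+1}-y^k\|^2<\infty$. In particular, $g^{k+1}-g^k\to0$.

The vector in (4.2) equals $-\gamma(g^k+\dots+g^{k+m-1})$. Therefore $\limsup_k\|g^k\|_*\le a_m/(\gamma m)$ for each $m$, and (4.1) gives $\limsup_k\|g^k\|_*\le\|g\|_*$. Finally, $y^k-\hat y$ is in the range of $A$, and $y^k$ is in the convex set $A(C)$, so

$$\|g^k\|_*^2=\|g\|_*^2+2\langle\hat y-b,y^k-\hat y\rangle+\|y^k-\hat y\|^2\ge\|g\|_*^2+\|y^k-\hat y\|^2 .$$

It follows that $y^k\to\hat y$. □

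When $h$ has an interior minimizer, we can construct the random LC by backward iteration, as in [6]. Write $\Phi_{k,l}=T_{n_{k+l-1}}\circ\dots\circ T_{n_k}$ for the $l$ steps beginning at time $k$.

**Theorem 4.2.** *Assume (S), and suppose that $\nabla h$ vanishes at some point of $C$. Choose $u^*\in\mathcal L$, by (3.7), so that $\nabla h(x^*)=0$ for $x^*=\tau(u^*)$.*

(a) *For every compact $K\subset\mathcal L$ and $\eta>0$,*

$$\lim_{l\to\infty}\ \sup_{u,q\in K}\mathbb P\big(\|\Phi_{0,l}u-\Phi_{0,l}q\|_*>\eta\big)=0 .$$

(b) *There is a stationary sequence $U^k=U(n_{k-1},n_{k-2},\dots)$ in $\mathcal L$ such that, almost surely, $U^{k+1}=T_{n_k}U^k$ and $u^k-U^k\to0$. It depends on $x^0$ only through $\mathcal L$, and $X=\tau(U)$ is a random LC.*

(c) *The vector $AX^0$ is square integrable, $\mathbb EAX^0=Ax^*$, and*

$$\mathbb E\,\Gamma(U^0,u^*)\le\frac2{\kappa^2}\sum_nt_n\lambda_n\|A_nx^*-b_n\|^2. \tag{4.3}$$

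**Proof.** Apply (3.6) with $q=u^*$ and $e=0$. Using (3.2), we get

$$\mathbb E\|T_nu-u^*\|_*^2\le\|u-u^*\|_*^2-\gamma\kappa\,\Gamma(u,u^*)+\frac{2\gamma}\kappa\sum_nt_n\lambda_n\|A_nx^*-b_n\|^2. \tag{4.4}$$

The quotient $\Gamma(u,u^*)/\|u-u^*\|_*$ does not decrease along rays from $u^*$, and it has a positive lower bound $c$ on the unit sphere about $u^*$. Hence

$$\Gamma(u,u^*)\ge c\,(\|u-u^*\|_*-1). \tag{4.5}$$

By lemma A.1 of the appendix, $\{\Phi_{0,l}u\}_{l\ge0}$ is tight for each $u\in\mathcal L$.

Fix $u,q\in\mathcal L$. By (3.5), $\|\Phi_{0,l}u-\Phi_{0,l}q\|_*^2$ is a non-negative supermartingale and $\mathbb E\,\Gamma(\Phi_{0,l}u,\Phi_{0,l}q)\to0$. The function $\Gamma$ is bounded away from zero on compact sets of pairs of distinct points. By tightness the supermartingale tends to zero in probability. Since it converges almost surely, it tends to zero almost surely. To obtain (a), we take a fine finite net in $K$ and use Chebyshev's inequality with the bound $\mathbb E\|\Phi_{0,l}u-\Phi_{0,l}q\|_*^2\le\|u-q\|_*^2$.

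Consider the backward iterates $W_l=\Phi_{-l,l}u^0$. We have

$$W_{l+m}=\Phi_{-l,l}(\Phi_{-l-m,m}u^0).$$

The inner vector is independent of $\Phi_{-l,l}$ and has the distribution of $u^m$. These distributions are tight, so (a) shows that $\{W_l\}$ is Cauchy in probability. Its limit $U^0$ is a measurable function of $n_{-1},n_{-2},\dots$, and by (a) it is unchanged if $u^0$ is replaced by another point of $\mathcal L$.

Define $U^k$ by shifting the controls. Continuity of the $T_n$ gives $U^{k+1}=T_{n_k}U^k$. Conditioning on $U^0$ and using the almost sure convergence proved above, we get $u^k-U^k\to0$ almost surely. Tightness and the continuity of $\tau$ give (1.5). This proves (b).

Summing (4.4) along the iterates shows that $\liminf_k\mathbb E\,\Gamma(u^k,u^*)$ is at most the right side of (4.3). Since $u^k\to U^0$ in distribution, Fatou's lemma gives (4.3). Then $U^0$ is integrable by (4.5), and $AX^0$ is square integrable by (3.4). By stationarity,

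$$0=\mathbb E(U^1-U^0)=-\gamma A^T(\mathbb EAX^0-Ax^*).$$

The vector in parentheses on the right lies in the range of $A$, so it is zero. □

## 5. Random control: the case of separable $F$ and arbitrary data

Now let $F$ be separable. Then $\overline C$ is a box, possibly unbounded. The set $A(\overline C)$ is a closed polyhedron, so $h$ has minimizers over $\overline C$. They are the points $x\in\overline C$ with $Ax=\hat y$.

Call the pixel $j$ *pinned* if every minimizer has $x_j$ at an endpoint of $C_j$, and *free* otherwise. Let $\mathcal P$ and $\mathcal F$ be the sets of pinned and free pixels. Because the minimizers form a convex set, they all use the same endpoint at a pinned pixel. For the same reason, some minimizer has $x_j\in C_j$ for all $j\in\mathcal F$.

The *reduced problem* is obtained by fixing the pinned pixels at their endpoints and keeping the same blocks and steps. We mark its objects with a tilde. Thus $\tilde F=\sum_{j\in\mathcal F}\varphi_j$, the matrix $\tilde A$ consists of the free columns of $A$, and the initial image is $x^0_{\mathcal F}$. The reduced problem has an interior minimizer. By (3.7) there is a minimizer $x^\dagger$ of $h$ over $\overline C$ such that

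$$v^*=\nabla\tilde F(x^\dagger_{\mathcal F})\in\tilde{\mathcal L}.$$

It is the minimizer whose free part is nearest to that of $x^0$ in the Bregman distance, and it does not depend on the steps.

**Theorem 5.1.** *Let $F$ be a separable super-coercive Legendre function, let the $h^n$ be given by (1.1), and let the control be random. Assume (S); this holds, in particular, if the steps are admissible and the blocks are balanced within a factor less than $2$. Then, for every $b\in R^I$ and $x^0\in C$, the IPA has a random LC $X$. It depends on $x^0$ only through $\mathcal L$ and has the following properties.*

(a) *$X_j=x_j^\dagger$ for $j\in\mathcal P$, and $X_j\in C_j$ for $j\in\mathcal F$.*

(b) *$X^0$ is square integrable, $\mathbb EX^0$ minimizes $h$ over $\overline C$, and*

$$\mathbb E\Big\|\frac1k\sum_{l=0}^{k-1}x^l-\mathbb EX^0\Big\|\to0 .$$

(c) *The spread of the LC satisfies*

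$$\mathbb E\sum_{j\in\mathcal F}\big(\varphi_j'(X^0_j)-\varphi_j'(x_j^\dagger)\big)(X^0_j-x_j^\dagger)\le\frac8{(2-\theta)^2}\sum_nt_n\lambda_n\|A_nx^\dagger-b_n\|^2. \tag{5.1}$$

**Proof.** For $j\in\mathcal P$ put $\sigma_j=1$ if $x_j^\dagger$ is the upper endpoint of $C_j$, and $\sigma_j=-1$ if it is the lower one. The optimality conditions for $g=\nabla h(x^\dagger)\in S$ are

$$g_j=0\quad(j\in\mathcal F),\qquad\sigma_jg_j\le0\quad(j\in\mathcal P). \tag{5.2}$$

*Step 1: the pinned pixels converge.* Suppose that $Ad=0$ and $\sigma_jd_j\le0$ for all $j\in\mathcal P$. Then $x^\dagger+\eta d$ is a minimizer for small $\eta>0$, so $d_j=0$ on $\mathcal P$. Apply Farkas' lemma to the functional $\sum_{j\in\mathcal P}\sigma_jd_j$ on this cone of vectors $d$. We obtain $s=A^Tw$ with

$$s_j=0\quad(j\in\mathcal F),\qquad\sigma_js_j\ge1\quad(j\in\mathcal P). \tag{5.3}$$

By theorem 4.1,

$$\mathbb E\sum_{j\in\mathcal P}|x_j^k-x_j^\dagger|\le\mathbb E\langle s,x^\dagger-x^k\rangle=\langle w,\hat y-A\,\mathbb Ex^k\rangle\to0. \tag{5.4}$$

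If there are no free pixels, this completes the proof.

*Step 2: the free part of $u^k$ is tight.* Since $u^k$ may escape to infinity, we measure its distance from an unbounded polyhedron. For $R\ge1$ let

$$K_R=\{q\in\mathcal L:\ q_{\mathcal F}=v^*,\ \ \sigma_jq_j\ge R\text{ for }j\in\mathcal P\}.$$

Some point of $\mathcal L$ has free part $v^*$, and adding a large multiple of $s$ to it gives a point of $K_R$. So $K_R$ is nonempty. By (5.2), $q-\gamma g\in K_R$ whenever $q\in K_R$. The set $\tau(K_R)$ is bounded and shrinks to $x^\dagger$ as $R\to\infty$. Consequently

$$\epsilon_R=\sup_{q\in K_R}\|\nabla h(\tau(q))-g\|_*\to0 .$$

For $u\in\mathcal L$, let $V(u)$ be the $\|\cdot\|_*$-distance from $u$ to $K_R$, and let $q=q(u)$ be the nearest point. By Hoffman's theorem (see the appendix) there is $H>0$, independent of $R$, with

$$V(u)\le H\nu(u),\qquad\nu(u)=\sum_{j\in\mathcal F}|u_j-v_j^*|+\sum_{j\in\mathcal P}(R-\sigma_ju_j)_+ .$$

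Separability gives

$$\Gamma(u,q)=\sum_j|u_j-q_j|\,|\tau_j(u_j)-\tau_j(q_j)|,$$

where $\tau_j$ is the inverse of $\varphi_j'$. Let $c_0>0$ be the least of the numbers $|\tau_j(v_j^*\pm1)-\tau_j(v_j^*)|$ for $j\in\mathcal F$ and $|\tau_j(\sigma_j)-\tau_j(0)|$ for $j\in\mathcal P$.

If $j\in\mathcal F$ and $|u_j-v_j^*|\ge1$, or if $j\in\mathcal P$ and $\sigma_ju_j\le0$, then the $j$th term of $\Gamma(u,q)$ is at least $c_0$ times the $j$th term of $\nu(u)$. In all other cases the $j$th term of $\nu(u)$ is at most $R$. Thus

$$\Gamma(u,q)\ge c_1V(u)-c_0JR,\qquad c_1=c_0/H. \tag{5.5}$$

The constant $c_1$ does not depend on $R$, so we can fix $R$ with $8\epsilon_R\le\kappa c_1$.

Now apply (3.6) with $e=g$. Its last term is bounded uniformly for $q\in K_R$, and $V(T_nu)\le\|T_nu-(q-\gamma g)\|_*$. Using (5.5) on half of the term containing $\Gamma$, we obtain

$$\mathbb EV(T_nu)^2\le V(u)^2-\frac{\gamma\kappa c_1}4V(u)-\frac{\gamma\kappa}2\Gamma(u,q(u))+c_2, \tag{5.6}$$

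with $c_2$ independent of $u$. By lemma A.1 the sequence $\{V(u^k)\}$ is tight. Every point of $K_R$ has free part $v^*$, so the sequence $v^k=u^k_{\mathcal F}$ is tight as well.

*Step 3: the reduced problem satisfies (S).* Let $d$ vanish on $\mathcal P$. Then $\tilde M_nd_{\mathcal F}=(M_nd)_{\mathcal F}$. By the last formula in (3.1), the reduced dual norm of this vector is at most $\|M_nd\|_*$. Applying (3.3) to two points of $C$ that agree on $\mathcal P$ therefore gives (S) for the reduced problem, with the same $\theta$. Also $\tilde\lambda_n\le\lambda_n$.

Theorem 4.2 now provides a stationary sequence $\tilde U^k$ for the reduced problem. Define

$$X^k_{\mathcal F}=\tilde\tau(\tilde U^k),\qquad X^k_{\mathcal P}=x^\dagger_{\mathcal P}.$$

This sequence depends on $x^0$ only through $\mathcal L$. Property (a) holds by construction, and (c) follows from (4.3).

*Step 4: the free pixels approach the stationary sequence.* The vectors $v^k$ lie in $\tilde{\mathcal L}$ and satisfy

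$$v^{k+1}=\tilde T_{n_k}v^k+r^k,$$

where $\|r^k\|$ is at most a constant times $\|x^k_{\mathcal P}-x^\dagger_{\mathcal P}\|$. By (5.4), $r^k\to0$ in probability. For $l\ge1$ write

$$v^{k+l}-\tilde U^{k+l}=\big(v^{k+l}-\tilde\Phi_{k,l}v^k\big)+\big(\tilde\Phi_{k,l}v^k-\tilde\Phi_{k,l}\tilde U^k\big). \tag{5.7}$$

The pairs $(v^k,\tilde U^k)$ form a tight family, and each pair is independent of $\tilde\Phi_{k,l}$. By theorem 4.2(a), the second term in (5.7) tends to zero in probability as $l\to\infty$, uniformly in $k$.

For fixed $l$, and for each of the finitely many values of $(n_k,\dots,n_{k+l-1})$, the first term is a continuous function of $(v^k,r^k,\dots,r^{k+l-1})$ that vanishes when all the $r$'s vanish. By tightness it tends to zero in probability as $k\to\infty$. Choosing first $l$ and then $k$ large, we conclude that $v^k-\tilde U^k\to0$ in probability. Together with tightness, the continuity of $\tilde\tau$ and (5.4), this proves (1.5).

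*Step 5: means and averages.* Theorem 4.2(c), and lemma A.2 applied to $\tilde A$, show that $X^0$ is square integrable and that $A\,\mathbb EX^0=Ax^\dagger$. Since $\mathbb EX^0\in\overline C$, it is a minimizer.

Summing (5.6) and using (3.4) shows that the averages $k^{-1}\sum_{l<k}\mathbb E\|Ax^l\|^2$ are bounded. By lemma A.2, $\|x^l-x^0\|\le\chi\|A(x^l-x^0)\|$. So the variables $Z_l=\|x^l-X^l\|$ have bounded averaged second moments, and they tend to zero in probability. The inequality

$$\mathbb EZ_l\le\mathbb E\min(Z_l,a)+a^{-1}\mathbb EZ_l^2,\qquad a>0,$$

then gives $k^{-1}\sum_{l<k}\mathbb EZ_l\to0$. By the ergodic theorem, the averages of $\{X^l\}$ converge in mean to $\mathbb EX^0$. This proves (b). □

If all the steps are multiplied by a common factor tending to zero, (5.1) shows that $X^0\to x^\dagger$ in probability. This is a constrained counterpart, for random control, of the strong underrelaxation theorem for ART [5]. The mean of the LC is a minimizer even before this limit is taken.

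## 6. Cyclic control: the case of nearly exact balance

For cyclic control the averaging behind (3.5) is not available. We use instead the fact that the difference of two runs moves, up to a small error, by relaxed projections onto the hyperplanes orthogonal to the *columns* of $A$. This argument allows misfits other than least squares.

We need the following case of a theorem of Güntürk and Thao [11].

**Proposition 6.1.** *Let $P_1,\dots,P_J$ be orthogonal projections onto subspaces of a finite-dimensional Euclidean space. There is $L>0$ such that every sequence $w^l=P_{j_l}w^{l-1}$, with arbitrary indices $j_l$, satisfies $\sum_l\|w^l-w^{l-1}\|\le L\|w^0\|$.*

Let $c^j$ be the $j$th column of $A$. We apply the proposition in the range of $A$, with $P_j$ the projection onto the orthogonal complement of $c^j$. The constant $L$ then depends only on the Gram matrix $M$ of the columns.

**Theorem 6.1.** *Let $F$ be separable, and let each $h^n$ be a twice continuously differentiable function of $A_nx$. Suppose that the steps are admissible and that, for some $\mu_n>0$ and $0\le\epsilon<1/L$,*

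$$\mu_nM\preceq\nabla^2h^n(x)\preceq(1+\epsilon)\mu_nM\qquad(x\in C,\ n=1,\dots,N). \tag{6.1}$$

*Then, for every $x^0\in C$, the cyclic IPA satisfies $\sum_k\|x^{k+N}-x^k\|<\infty$. In particular, it converges to an LC in $\overline C$.*

**Proof.** Let $p(w)$ be the supremum of the sums in proposition 6.1 over all sequences starting at $w$. Then $p$ is a seminorm, $p(w)\le L\|w\|$, and $p(P_jw)\le p(w)-\|w-P_jw\|$. By convexity,

$$p(w')\le p(w)-\|w-w'\|\quad\text{whenever }w'\text{ lies on the segment from }w\text{ to }P_jw. \tag{6.2}$$

Take $u,u'\in\mathcal L$, and write $u-u'=A^Tw$ with $w$ in the range of $A$. Let $d=\tau(u)-\tau(u')$. Fix $n$ and put $\gamma_n=t_n\mu_n$. For a subset $G$ of the support of $d$, let $d_G$ agree with $d$ on $G$ and vanish elsewhere, and put $w_G=w-\gamma_nAd_G$.

The function $F-\frac12\gamma_n\|Ax\|^2$ is convex. We apply the monotonicity of its gradient at $\tau(u')$ and $\tau(u')+d_G$. Because $F$ is separable, the result is

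$$\sum_{j\in G}d_j\langle c^j,w_G\rangle=\langle u-u',d_G\rangle-\gamma_n\|Ad_G\|^2\ge0 .$$

Every nonempty $G$ therefore contains some $j$ with $d_j\langle c^j,w_G\rangle\ge0$. Since $w_G=w_{G\setminus\{j\}}-\gamma_nd_jc^j$, this sign condition places $w_G$ on the segment from $w_{G\setminus\{j\}}$ to $P_jw_{G\setminus\{j\}}$. Removing such indices one at a time and using (6.2), we get

$$p(w-\gamma_nAd)\le p(w)-\gamma_n\sum_j|d_j|\,\|c^j\| .$$

By (6.1), $T_nu-T_nu'=u-u'-\gamma_nMd-Ed$ for a matrix $E$ with $0\preceq E\preceq\epsilon\gamma_nM$. Hence $Ed\in S$ and $\|Ed\|_*\le\epsilon\gamma_n\|Ad\|$. Write $T_nu-T_nu'=A^Tw^+$, with $w^+$ in the range of $A$. Then $\|w^+-(w-\gamma_nAd)\|\le\epsilon\gamma_n\|Ad\|$, and so

$$p(w^+)\le p(w)-(1-L\epsilon)\gamma_n\sum_j|d_j|\,\|c^j\| .$$

Under cyclic control the same block is applied to $u^{k+N}$ and to $u^k$. Summing the last inequality over these pairs gives

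$$\sum_k\sum_j|x_j^{k+N}-x_j^k|\,\|c^j\|<\infty.$$

A pixel with $c^j=0$ never changes, so the theorem follows. □

For least squares, (6.1) is balance within the factor $1+\epsilon$. Theorem 2.1 shows that the dependence of $\epsilon$ on $M$ cannot be removed.

## 7. An application to least squares with upper and lower bounds

Take $F=F_{\alpha\beta}$, let the rows of $A$ have unit norm, and let block $n$ have $I_n$ rows. With $B=\frac14\max_j(\beta_j-\alpha_j)$, algorithm 7.1 of [4] uses the steps $t_n=1/(2BI_n)$. We keep these steps and change only the control.

**Algorithm 7.1.** *Choose $\alpha<x^0<\beta$. At each step draw $n$ independently with probability $I_n/I$, and solve*

$$\log\frac{x_j^{k+1}-\alpha_j}{\beta_j-x_j^{k+1}}=\log\frac{x_j^k-\alpha_j}{\beta_j-x_j^k}+\frac1{2BI_n}\big(A_n^T(b_n-A_nx^k)\big)_j,\qquad j=1,\dots,J.$$

**Theorem 7.1.** *If $\sum_n\lambda_n\|A_n\|^2/I_n<4$, then the conclusions of theorem 5.1 hold for algorithm 7.1, for every $b$. In addition, $\mathbb E\|x^k-X^k\|^2\to0$, and $\mathbb Ex^k$ converges to a minimizer of $\|Ax-b\|^2$ over $[\alpha,\beta]$.*

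**Proof.** We have $\nabla^2F\succeq B^{-1}\mathrm{Id}$. By (3.2), inequality (3.3) holds with $\theta=\sum_n\lambda_n\|A_n\|^2/(2I_n)<2$. The remaining assertions follow from bounded convergence. □

Since $\|A_n\|^2\le I_n$ and $\lambda_n\le1$, the hypothesis holds in each of these situations:

* the blocks are balanced within a factor less than $4$;
* there are at most three blocks;
* the rows within each block are orthogonal and $N<4\min_nI_n$.

The last case needs no balance. It applies in tomography when each block is a view whose rays meet disjoint sets of pixels, and the number of views is less than four times the number of rays in each view.

## 8. Summary and conclusions

We have examined the limit cycle of the IPA for least-squares misfits and separable super-coercive Legendre functions, without restricting the data. With cyclic control and admissible steps, an LC exists when the blocks are almost exactly balanced, but no fixed degree of balance short of exact balance is sufficient for all matrices. With random control, balance within a factor less than $2$ is sufficient for every matrix. For arbitrary blocks it is enough that the steps satisfy condition (S).

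The random LC has the properties wanted in reconstruction. Its mean is a constrained least-squares solution and is recovered by averaging the iterates. Its spread is bounded in terms of the steps and the residual. Its pixels lie strictly between their bounds unless the minimization problem itself forces them onto a bound, which gives a precise form to the advantage over clipping suggested in [4].

Some questions remain open. We do not know whether admissibility alone, without (S), guarantees a random LC. The results for random control do not cover the Kullback–Leibler and transmission misfits of [4], which are treated here only when they satisfy (6.1). For nonseparable $F$ with no interior minimizer, we have proved only that the expected fit converges.

## Appendix. Auxiliary results

### A.1. A tightness criterion

The proof below uses a last-exit decomposition, as in [19].

**Lemma A.1.** *Let $V_k\ge0$ be adapted to a filtration $\{\mathcal G_k\}$, with $V_0$ constant. Suppose that, for some $c,c'>0$,*

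$$\mathbb E[V_{k+1}^2\mid\mathcal G_k]\le V_k^2-cV_k+c' .$$

*Then $\sup_k\mathbb P(V_k>R)\to0$ as $R\to\infty$.*

**Proof.** Put $R_0=\max(V_0,2c'/c)$ and $a=c/4$. On $\{V_k>R_0\}$ we have $\mathbb E[V_{k+1}^2\mid\mathcal G_k]\le V_k^2-2aV_k$, and hence $\mathbb E[V_{k+1}\mid\mathcal G_k]\le V_k-a$ by Jensen's inequality. On the same event these two bounds give, for $l\ge0$,

$$\mathbb E[(V_{k+1}+a(l+1))^2\mid\mathcal G_k]\le(V_k+al)^2 .$$

For $l\ge1$, let $E_{m,l}$ be the event that $V_m\le R_0$ and $V_{m+1},\dots,V_{m+l}>R_0$. Induction on $l$ shows that

$$\mathbb E[(V_{m+l}+al)^2;\,E_{m,l}]\le c'',\qquad c''=2(R_0^2+c'+a^2).$$

If $V_k>R\ge R_0$, then $E_{k-l,l}$ occurs for some $1\le l\le k$. Therefore

$$\mathbb P(V_k>R)\le\sum_{l\ge1}\frac{c''}{(R+al)^2}\le\frac{c''}{aR}.\qquad\square$$

### A.2. Two facts about linear systems

*Hoffman's theorem* [12] states that, for a fixed coefficient matrix, there is a constant $H$ with the following property. For every right-hand side for which the system of linear equations and inequalities is solvable, the distance from any point to the solution set is at most $H$ times the total violation of the constraints at that point.

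The next lemma is a form of the bound on scaled projections of Stewart [21] and Todd [23].

**Lemma A.2.** *There is $\chi=\chi(A)$ such that, if $F$ is separable and $\nabla F(x)-\nabla F(x')\in S$, then $\|x-x'\|\le\chi\|A(x-x')\|$.*

**Proof.** The vector $x-x'$ has the same sign pattern as a member of $S$. If no such $\chi$ existed, there would be unit vectors $d^m\to d$ with $Ad=0$, each $d^m$ having the sign pattern of some $s^m\in S$. For large $m$, the entry $s_j^m$ has the sign of $d_j$ whenever $d_j\ne0$. Then $\langle s^m,d\rangle>0$, although $S$ is orthogonal to the null space of $A$. □
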